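# A Sharp Time Horizon for Discrete-Time Quantum Hamiltonian Descent on One-Dimensional Non-smooth Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete-time Quantum Hamiltonian Descent (QHD) minimizes a function by a product formula with a constant step size $h$. On numerical evidence, Leng et al. proposed that its optimality gap after $k$ iterations on non-smooth convex problems is about $A/(kh)^2+Bh$. This would give $O(\epsilon^{-3/2})$ iterations for accuracy $\epsilon$. We show that this law fails as a worst-case bound. We work on Euclidean space, with the schedule $t^3$ started at $t=1$.

In one dimension, we prove that the continuous-time rate $O(t^{-2})$ holds with high probability, for every convex Lipschitz objective, until a time of order $h^{-3/7}$. Hence $O(\epsilon^{-5/3})$ iterations suffice. The exponent $3/7$ is sharp. For each small $h$, we construct a convex 1-Lipschitz function on which the algorithm resonates with its own step size. From a Gaussian start, its gap at a time of order $h^{-3/7}$ is $\Omega(h^{2/7})$ with constant probability. In dimension $O(\log(1/h))$, the best expected gap can be $\Omega(k^{-1/2})$ throughout this time range. Finally, if the initial state is part of the instance, then $\Omega(\epsilon^{-5/3})$ iterations are necessary for every step size $h=O(\epsilon)$.

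## 1 Introduction

Hinge losses, $\ell_1$ penalties and robust regression all lead to problems of the form
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is convex and Lipschitz but not differentiable. The subgradient method finds an $\epsilon$-optimal point in $O(\epsilon^{-2})$ iterations. In high dimension, quantum algorithms cannot improve on this bound [1].

Quantum Hamiltonian Descent [2] encodes $f$ as the potential of a time-dependent Schrödinger equation. Leng, Zheng, Jia, Fan, Zhao, Peng and Wu [3] showed that it converges at the rate $O(t^{-2})$ without smoothness of $f$. They also introduced a discrete-time version that makes one query to $f$ per step. Their one-dimensional simulations suggested the following law for the best expected gap among the first $k$ iterates:
$$\mathcal G(k)\approx \frac{A}{(kh)^2}+Bh. \tag{1.1}$$
With $h\asymp\epsilon$, this gives $O(\epsilon^{-3/2})$ iterations. The corresponding rate $k^{-2/3}$ appears, marked as numerical, in their table of worst-case rates. They left open both a rigorous analysis and the question of whether $\epsilon^{-2}$ can be beaten by this algorithm in low dimension.

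**Our results.** We study the algorithm (3.1) below, whose $k$-th iterate sits at time $t_k=1+kh$.

- For every convex 1-Lipschitz $f$ on $\mathbb R$ with a minimizer in $[-1,1]$, the gap exceeds $r/t_k^2$ with probability $O(1/r+h^{3/2}t_k^{7/2})$ (Theorem 2).
- For every $h$ and every $\Theta$ between $Ch^{-1/3}$ and $ch^{-3/7}$, some such $f$ has gap $\Omega(h^{-1}\Theta^{-3})$ with probability $\Omega(h^3\Theta^7)$ at all times in $[\Theta/2,\Theta]$ (Theorem 6). The initial state can be a fixed Gaussian.
- In dimension $d=O(\log(1/h))$, some convex $\sqrt d$-Lipschitz function has $\mathcal G(k)=\Omega(k^{-1/2})$ whenever $t_k\le ch^{-3/7}$ (Corollary 10). Thus (1.1) fails even if $A$ and $B$ grow polynomially with the dimension and the Lipschitz constant.
- Suppose the initial state may be any state of bounded Lyapunov energy. Then for every $h=O(\epsilon)$, at least $\Omega(\epsilon^{-5/3})$ iterations are needed to bring the failure probability below an absolute constant (Corollary 11).

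| | Predicted by (1.1) | Proved here ($d=1$, worst case) |
|---|---|---|
| Time at which the $t^{-2}$ rate first fails | $h^{-1/2}$ | order $h^{-3/7}$ in probability; $O(h^{-1/3})$ in expectation |
| Expected gap at $t=ch^{-3/7}$ | $O(h^{6/7})$ | $\Omega(h^{2/7})$ for the last iterate |
| Sufficient iterations | $O(\epsilon^{-3/2})$ | $O(\epsilon^{-5/3})$, in probability, for a fixed initial state |
| Necessary iterations | | $\Omega(\epsilon^{-5/3})$, for $h=O(\epsilon)$ and a worst-case initial state |

**Technical summary.** A product formula kicks the wave function once every $h$ units of time. It can therefore supply energy in multiples of $2\pi/h$. A kink in $f$ couples the ground state to states of that energy with a strength that is only polynomially small.

- *Upper bound.* We prove a local smoothing estimate for the kicked evolution itself. It bounds the total effect of the coupling by $h^{3/2}t^{7/2}$.
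- *Lower bound.* The energy levels of QHD usually drift, which ends any resonance quickly. We solve an inverse problem for $f$ so that one excited state stays $2\pi/h$ above the ground state for a constant fraction of the run. The transition amplitudes then add coherently and attain the order $h^{3/2}t^{7/2}$.

**Organization.** Section 2 discusses earlier work, and Section 3 sets up the dynamics. Sections 4 and 5 give the upper and lower bounds. The appendices contain the smoothing estimates and the construction of the resonant state.

## 2 Related work

**Quantum algorithms for convex optimization.** Chakrabarti et al. [4] simulate continuous-time QHD with $\widetilde O(d^{1.5}\epsilon^{-2})$ queries. They also give a lower bound for this approach, conditional on a no-fast-forwarding assumption and on tightness of the Lyapunov rate. Our bounds are unconditional and concern the product formula. The oracle lower bounds of [1, 5] need growing dimension. In one dimension, bisection solves the problem, so an obstruction to (1.1) has to come from the dynamics. We know of no earlier proof or disproof of (1.1).

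**Splitting methods.** Convergence rates for splitting with rough potentials are proved in [6, 7]. Faou and Jézéquel [8] exhibit energy growth at resonant step sizes for periodic Schrödinger equations. Closest to our mechanism is the work of Bal [9]. For smooth, decaying, time-independent potentials, he shows that splitting couples a bound state of energy $E$ to the energies $E+2\pi j/h$. That mechanism is therefore known. Our contribution is to sustain it in a time-dependent system with a convex potential, and to find its sharp size.

The tools are classical. We use positive commutators for local smoothing [10], Abel inversion to recover a potential from its period [11], WKB expansions [12], and Kato's adiabatic argument [13].

## 3 An overview of discrete-time QHD

### 3.1 The algorithm

Let $p=-i\partial_x$, $0<h\le1$ and $t_k=1+kh$. We study Algorithm 2 of [3] with the convex schedule $\lambda(t)=t^3$, started at time $1$:
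$$\Psi_{k+1}=e^{-ihp^2/(2t_k^3)}\,e^{-iht_k^3f}\,\Psi_k. \tag{3.1}$$
The output $X_k$ has density $|\Psi_k|^2$, and $\mathcal G(K)=\min_{k\le K}\mathbb E[f(X_k)]-\min f$.

Let $\mathcal F$ be the class of convex 1-Lipschitz functions on $\mathbb R$ with a minimizer in $[-1,1]$. After a translation, we assume $f(0)=\min f=0$. The Lyapunov function of [3] is
$$\mathcal E(t)=t^2\langle f\rangle+\tfrac12\langle(t^{-2}p+2x)^2\rangle .$$
It gives $\langle f\rangle\le\mathcal E(1)/t^2$ in continuous time.

Unless stated otherwise, $\Psi_0$ is a fixed Schwartz unit vector, and constants may depend on it. We call it *bell-shaped* if it is even, nonnegative, and nonincreasing on $[0,\infty)$. Inner products are antilinear in the first argument. Throughout,
$$\delta(t)=h^{3/2}t^{7/2}.$$

### 3.2 The kicked flow and the reference flow

Put $a(t)=3h\sum_{j\ge0}(t+jh)^{-4}$. Then
$$\int_t^{t+h}a=ht^{-3},\qquad \partial_t^n(a-t^{-3})=O(ht^{-4-n}).$$
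A *kicked solution* $\Xi$ solves $i\partial_t\Xi=\frac12ap^2\Xi$ between grid times and is multiplied by $e^{-iht_k^3f}$ just after each $t_k$. The kicked solution $\Psi$ with $\Psi(1)=\Psi_0$ satisfies $\Psi(t_k)=\Psi_k$. Each kick changes $\|p\Xi\|$ by at most $ht_k^3$, so $\|p\Psi(t)\|\lesssim t^4$.

Let $z\in(0,1]$ equal $(t-1)/h$ modulo 1, and let $B_j$ be the Bernoulli polynomials. In particular, $B_1(z)=z-\frac12$. The function
$$b(t)=-ht^3B_1(z)+\tfrac32h^2t^2B_2(z)-h^3tB_3(z)+\tfrac14h^4B_4(z)$$
jumps by $ht_k^3$ at $t_k$ and has derivative $-t^3$ elsewhere. Hence $\tilde\Xi=e^{ibf}\Xi$ is continuous in time, has the same modulus as $\Xi$, and satisfies
$$i\partial_t\tilde\Xi=\big[\tfrac12a(p-bf')^2+t^3f\big]\tilde\Xi. \tag{3.2}$$
We compare $\tilde\Psi$ with the *reference solution* $\psi$, defined by
$$i\partial_t\psi=\big[\tfrac12ap^2+t^3f\big]\psi,\qquad\psi(1)=\tilde\Psi(1).$$

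Both flows are continuous in $L^2$ under uniform convergence of $f$. Our bounds on $\psi$ are uniform in $f$, so in proving them we may mollify $f$ and assume that $\psi$ is Schwartz. The first bound adapts the Lyapunov argument of [3].

**Lemma 1.** *For $f\in\mathcal F$, the reference solution satisfies $\mathcal E(t)\lesssim1$ and $\|p\psi(t)\|\lesssim t^2$.*

*Proof.* Let $\rho=2\int_t^\infty a$, $Z=\rho p+2x$ and $\kappa=\rho^2t^3/a\asymp t^2$. The Heisenberg derivative of $Z$ is $-\rho t^3f'$. Since $xf'\ge f\ge0$,
$$\frac{d}{dt}\big\langle\kappa f+\tfrac12Z^2\big\rangle=\langle\kappa'f-2\rho t^3xf'\rangle\le(\kappa'-2\rho t^3)\langle f\rangle\lesssim h\langle f\rangle .$$
Grönwall's inequality bounds $\langle\kappa f+\frac12Z^2\rangle$. The Heisenberg derivative of $x/\rho$ is $aZ/\rho^2$, which gives $\|x\psi\|\lesssim1$. Both claims now follow from $p=(Z-2x)/\rho$ and $\rho=t^{-2}+O(ht^{-3})$. ∎

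### 3.3 Block variables

Fix $\Lambda\ge2$. On a block of times $t\in[\theta/\Lambda,\theta]\cap[1,\infty)$ with $\delta(\theta)\le1$, set
$$s=\theta t,\quad y=\theta^2x,\quad u=t/\theta,\quad T=\theta^2,\quad\tau=h\theta,\quad V(y)=\theta^2f(y/\theta^2).$$
Wave functions are rescaled unitarily. The block has length at most $T$, the step is $\tau\le1$, and $\delta(\theta)=\tau^{3/2}T$. We have $|V'|\le1$, and $V''$ is a positive measure of mass at most 2.

The reference Hamiltonian becomes $H=\frac12\alpha p^2+u^3V$, where $\alpha=\theta^3a\asymp1$. Write $D_V=\frac12(V'p+pV')$ and $\beta=b/\theta^2$. Then (3.2) reads
$$i\partial_s\tilde\Xi=\big[H-\alpha\beta D_V+\tfrac12\alpha\beta^2V'^2\big]\tilde\Xi,\qquad\alpha\beta=-\tau B_1(z)+O(\tau^2/T). \tag{3.3}$$
Constants in block estimates may depend on $\Lambda$.

## 4 Convergence analysis

**Theorem 2.** *For all $f\in\mathcal F$, $r>0$ and $k\ge0$,*
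$$\Pr\big[f(X_k)-\min f\ge r/t_k^2\big]\le C/r+C\,h^{3/2}t_k^{7/2},$$
*where $C$ depends only on $\Psi_0$. In particular, $h=c\epsilon^{7/6}$ and $O(\epsilon^{-5/3})$ iterations give an $\epsilon$-optimal point with any prescribed probability below 1.*

*Proof.* We may assume $\delta(t_k)\le1$. For any set $S$, we have $\|1_S\tilde\Psi\|^2\le2\|1_S\psi\|^2+2\|\tilde\Psi-\psi\|^2$. Bound the first term by Lemma 1 and Markov's inequality, and the second by Proposition 3. For the last claim, stop at $t_k\asymp\epsilon^{-1/2}$. ∎

**Proposition 3.** *Let $f\in\mathcal F$, $\Theta\ge1$ and $\delta(\Theta)\le1$. If $\|\omega\|\le1$ and $\|p\omega\|\le\Theta^4$, then*
$$|\langle\omega,\tilde\Psi(\Theta)-\psi(\Theta)\rangle|\lesssim\delta(\Theta).$$
*In particular, $\|\tilde\Psi(\Theta)-\psi(\Theta)\|^2\lesssim\delta(\Theta)$. The constants depend only on $\Psi_0$.*

The proof uses two block estimates, which are proved in Appendix A. Define
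$$\|v\|_{\rm sm}^2=\sup_y\frac1T\int|v(s,y)|^2\,ds .$$
Let $\Delta_P$, for $P=1,2,4,\dots$, be a Littlewood–Paley decomposition in $y$, with $\Delta_1$ covering the low frequencies. For a parameter $\mu\ge1$, put $L=\log(2+\mu T)$.

**Lemma 4 (Local smoothing).** *Let $v=\tilde\Xi$ for a kicked solution $\Xi$, or let $v$ solve $i\partial_sv=Hv+r$ with $\int\|r'\|\,ds\lesssim T$. If $\|v\|\lesssim1$ and $\|v'\|\lesssim\mu^2T$ on the block, then*
$$\|\Delta_Pv\|_{\rm sm}\lesssim\mu/P,\qquad\|v\|_{\rm sm}\lesssim\mu,\qquad\|v'\|_{\rm sm}\lesssim\mu L.$$

Let $\chi_\sigma$ be a standard even mollifier supported in $[-\sigma,\sigma]$. Put $V_\sigma=V*\chi_\sigma$ and $U=V-V_\sigma$.

**Proposition 5 (Splitting defect).** *Let $\Xi$ be a kicked solution with $\|\Xi\|\lesssim1$ and $\|\Xi'\|\lesssim\mu^2T$. Let $\varphi$ be a rapidly decaying $H^3$ solution of $i\partial_s\varphi=H\varphi+r$ with*
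$$\|\varphi\|\lesssim1,\qquad\|\varphi'\|\lesssim\min(T,\tau^{-1/2}),\qquad\textstyle\int\|r'\|\,ds\lesssim T.$$
*Let $\tau^{1/2}\le\sigma\le1$ and $N=\sup_s\min(\mu^2T\|\varphi'\|,\|\varphi''\|)$. Over any subinterval $I$ of the block, $\langle\varphi,\tilde\Xi\rangle$ changes by*
$$\mathcal M+O\Big(\mu\tau^2T/\sigma+\mu^2\tau^2TL^2+\tau^3TN+\mu^2\!\int\|r\|\,ds\Big),$$
*where*
$$\mathcal M=-\frac\tau2\int_IB_1(z)\int U'\,(\bar\varphi\,\tilde\Xi'-\bar\varphi'\,\tilde\Xi)\,dy\,ds=O(\mu\tau\sigma T).$$

*Proof of Proposition 3.* Let $\Xi$ be the kicked solution with $\tilde\Xi(\Theta)=\omega$. Then $\|p\Xi(t)\|\lesssim\Theta^4$ on $[1,\Theta]$. The pairing $\langle\tilde\Psi,\tilde\Xi\rangle$ is constant in time and equals $\langle\psi,\tilde\Xi\rangle$ at $t=1$. It therefore suffices to bound the change of $\langle\psi,\tilde\Xi\rangle$.

Use the blocks $\theta=2^{-j}\Theta\ge1$ with $\Lambda=2$. By Lemma 1, $\|\psi'\|\lesssim1$ in block variables. Apply Proposition 5 with $\varphi=\psi$, $r=0$, $\sigma=\tau^{1/2}$, $\mu=(\Theta/\theta)^2$ and $N\lesssim\mu^2T$. The change over one block is
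$$O\big(h^{3/2}\theta^{3/2}\Theta^2+h^2\Theta^4\log^2(2+\Theta)+h^3\theta^3\Theta^4\big).$$
Write $\delta=\delta(\Theta)$. The sum over the blocks is $O(\delta+h^2\Theta^4\log^3(2+\Theta)+\delta^2)$. This is $O(\delta)$, because $h^2\Theta^4\le\delta\,\Theta^{-2/3}$.

For the norm bound, take $\omega$ to be a small constant multiple of $\tilde\Psi(\Theta)-\psi(\Theta)$. ∎

## 5 Lower bounds by resonance

**Theorem 6.** *Let $\Psi_0$ be bell-shaped. There are constants $c,c_0,C_0>0$ with the following property. Whenever*
$$C_0h^{-1/3}\le\Theta\le c_0h^{-3/7},$$
*there is an even $f\in\mathcal F$, with unique minimum $f(0)=0$, such that*
$$\Pr\Big[f(X_k)\ge\frac{c}{h\Theta^3}\Big]\ge c\,h^3\Theta^7\qquad\text{for all }k\text{ with }\Theta/2\le t_k\le\Theta .$$
*In particular, $\mathbb E[f(X_k)]\ge c^2h^2\Theta^4$ for these $k$.*

At $\Theta=c_0h^{-3/7}$, the gap is $\Omega(h^{2/7})$ with constant probability, although $t_k^{-2}\asymp h^{6/7}$. The horizon in Theorem 2 is therefore sharp.

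In Sections 5.1–5.3 we use the block $\theta=\Theta$, with a large constant $\Lambda$ to be chosen. Put
$$\delta=\delta(\Theta),\qquad X=\frac1{h\Theta^3}=\frac1{\tau T}.$$
The notation $o(1)$ refers to the limit $X,\delta\to0$ with $\Lambda$ fixed. Taking $C_0$ large and $c_0$ small makes such terms as small as we wish. Note that $\tau^{1/2}=X\delta=o(\delta)$, that $T\to\infty$, and that $L\lesssim\log(1/\tau)$ when $\mu=1$.

### 5.1 The hard function

The function has a kink at the origin, is nearly quadratic at an intermediate scale, and is linear outside. We describe it through its inverse on the half-line. Define the Abel transform
$$\mathcal AW(e)=\int_{q^2\le2e}W(e-q^2/2)\,dq=\sqrt2\int_0^e\frac{W(w)}{\sqrt{e-w}}\,dw .$$
Then $\mathcal A^2W(e)=2\pi\int_0^eW$. If $G$ is smooth and vanishes on $(-\infty,e_1]$ for some $e_1>0$, it follows that $W=\mathcal A(G')/2\pi$ solves $\mathcal AW=G$. This solution is smooth and also vanishes on $(-\infty,e_1]$.

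**Lemma 7.** *There is a smooth, concave, increasing $W_*:\mathbb R\to\mathbb R$ with $W_*(0)=0$ such that:*

1. *$W_*$ is linear on a neighborhood of $(-\infty,0]$;*
2. *$W_*''(e)<0$ and $W_*'(e)\asymp e^{-1/2}$ for $e\ge1/4$;*
3. *$\mathcal AW_*(e)=\pi e/\sqrt2$ for $e\ge1/2$.*

*Proof.* The function $\sqrt e$ satisfies (3). For small $e_0$, choose a smooth concave increasing $\widehat W$ that vanishes at 0, satisfies (1), and equals $\sqrt e$ for $e\ge e_0$. Let $G=\zeta\,\mathcal A(\sqrt\cdot-\widehat W)$, where the cutoff $\zeta$ is 0 below $1/4$ and 1 above $1/2$. Then $|G^{(n)}(e)|\lesssim e_0^{3/2}e^{-1/2-n}$.

The function $W_*=\widehat W+\mathcal A(G')/2\pi$ satisfies (1) and (3). For $e\ge1/4$,
$$|\mathcal A(G'')(e)|\lesssim e_0^{3/2}e^{-1/2},\qquad|\mathcal A(G''')(e)|\lesssim e_0^{3/2}e^{-3/2}.$$
For the second bound, use $(e-w)^{-1/2}=e^{-1/2}+O(we^{-3/2})$ on $w\le e/2$, together with $\int_0^{e/2}G'''=G''(e/2)$. These bounds give (2) and concavity when $e_0$ is small. ∎

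Let $W_0$ be smooth and concave, equal to $W_*$ up to $3\Lambda^3$, and linear with slope $1/m$ beyond $4\Lambda^3$. Put $g=1/(mW_*'(0))$. We can arrange, with absolute constants, that
$$m\asymp\Lambda^{3/2},\qquad g\asymp\Lambda^{-3/2}.$$
Let $(E_n,v_n)$, $n\ge0$, be the real normalized eigenpairs of $K_g=\frac12p^2+g|y|$. The eigenvalues are simple, and $v_0(0)\asymp g^{1/6}$ by scaling.

We will choose a smooth $W$ such that $W-W_0$ is supported in $[1/2,3\Lambda^3]$ and is $o(1)$ in $C^\infty$. By Lemma 7(2), such a $W$ is concave and increasing. With $F=W^{-1}$, our objective is
$$f(x)=2\pi X\,F\Big(\frac{|x|}{2\pi mX}\Big). \tag{5.1}$$
It belongs to $\mathcal F$ and equals $g|x|$ for $|x|\le cX$. Moreover,
$$g|x|\le f(x)\le|x|,\qquad\big|f-|x|\big|+|f-xf'|+x^2f''\lesssim X. \tag{5.2}$$

The next proposition supplies $W$ and the resonant state. It is proved in Appendix B.

**Proposition 8.** *For small $X$ and $\delta$, one can choose $W$ as above so that the equation $i\partial_s\varphi=H\varphi+r$ has an even, rapidly decaying $H^3$ solution on $1/\Lambda\le u\le1$ with the following properties.*

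**(a)** *$\|\varphi\|\le2$, $\ \|\varphi'\|\lesssim\tau^{-1/2}$, $\ \|\varphi''\|\lesssim\tau^{-1}$, $\ \|r\|\lesssim\tau^2$ and $\ \|r'\|\lesssim\tau^{3/2}$.*

**(b)** *$\|\varphi-\frac\tau{2\pi}H\varphi\|\lesssim\tau^{1/2}$.*

**(c)** *For $|y|\le c/\tau$, we have $|\varphi|\lesssim\tau^{1/2}$, $\ |\varphi'|\lesssim1$ and $\ |\int_0^y\varphi|\lesssim\tau$.*

**(d)** *Uniformly on the block,*
$$\varphi(s,0)=\frac{\sqrt2}\pi\Big(\frac\tau m\Big)^{1/2}\big(u^{3/4}+o(1)\big)\,e^{-2\pi iz}\,e^{-iE_0t^2/2}.$$

Part (d) is the resonance. At the kink, the phase of $\varphi$ gains exactly one turn per step on the phase of the ground state.

### 5.2 The low-energy part of the state

Define the unitary map $(\mathcal L_tv)(x)=t\,e^{-it^2x^2}v(t^2x)$. Put
$$w(t)=\mathcal L_t^{-1}\psi(t),\qquad\gamma_n(t)=e^{iE_nt^2/2}\langle v_n,w(t)\rangle .$$

**Lemma 9.** *Let $\Psi_0$ be bell-shaped.*

**(a)** *For $f$ as in (5.1) and each fixed $n$, the coefficient $\gamma_n$ varies by $o(1)$ on $[\Theta/\Lambda,\Theta]$. On this interval $|\gamma_0|=\gamma_*+o(1)$, where $\gamma_*>0$ depends only on $\Psi_0$.*

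**(b)** *For $f(x)=|x|$, we have $\Pr[|X_k|\ge c/t_k^2]\ge c$ whenever $\delta(t_k)\le c$.*

*Proof.* Direct differentiation gives
$$i\partial_tw=tK(t)w+\tfrac12t^4(a-t^{-3})(p-2y/t^2)^2w,\qquad K(t)=\tfrac12p^2+t^2f(y/t^2).$$
Paired with a test function $v$, the last term is $O(h\|v\|_*)$, where $\|v\|_*=\|v''\|+\|(1+y^2)v\|$.

The potentials of $K(t)$ are even, convex, and lie between $g|y|$ and $|y|$. This family is compact and uniformly confining. Hence the spectral gap is uniformly positive, and the positive ground state $v(t)$ is uniformly bounded in $\|\cdot\|_*$. The reduced resolvent at the ground energy $E(t)$ is uniformly bounded both in $L^2$ and in $\|\cdot\|_*$.

With $x=y/t^2$, we have $\dot K=2t(f-xf')$ and $\ddot K=2(f-xf')+4x^2f''$. By (5.2), $\|\dot K\|\lesssim tX$ and $\|\ddot K\|\lesssim X$. Therefore $\zeta=(K-E)^{-1}\dot v$ satisfies $\|\zeta\|_*\lesssim tX$ and $\|\dot\zeta\|\lesssim X+t^2X^2$. If $\dot\vartheta=tE$, then for $t\le1/X$,
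$$\frac d{dt}\Big[e^{i\vartheta}\Big(\langle v,w\rangle-\frac it\langle\zeta,w\rangle\Big)\Big]=O\big(h+X/t+tX^2\big).$$

Integrate up to $t_*=X^{-3/4}$. Since $t_*^2/\Theta^2=\delta/\Theta$, this time precedes $\Theta/\Lambda$. We find that $|\langle v,w\rangle|$ changes by $o(1)$ on $[1,t_*]$. By (5.2), $v(1)$ tends to the ground state $v^\circ$ of $\frac12p^2+|y|$. The potential of $K(t_*)$ equals $g|y|$ on $|y|\le cX^{-1/2}$, so $v(t_*)\to v_0$. Thus $|\gamma_0(t_*)|\to\gamma_*$, where
$$\gamma_*=\Big|\int e^{ix^2}v^\circ\Psi_0\,dx\Big|\ge\int_0^\infty\frac{(v^\circ\Psi_0)(\sqrt\lambda)}{\sqrt\lambda}\,\sin\lambda\,d\lambda>0 .$$
The last inequality holds because the Airy function $v^\circ$ is positive and decreasing on $[0,\infty)$.

For $t\ge t_*$, exponential decay of $v_n$ gives $|\dot\gamma_n|\lesssim_nh+te^{-ct^2X}$. The integral of this bound up to $\Theta$ is $o(1)$, which proves (a).

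For (b), $K(t)$ is constant, so $|\langle v^\circ,w(t)\rangle|=\gamma_*+O(ht)$. Since $ht\le\delta(t)^{2/3}$, Proposition 3 gives $|\langle\mathcal L_tv^\circ,\tilde\Psi(t)\rangle|\ge\gamma_*/2$ when $\delta(t)$ is small. The region $|x|\le c/t^2$ contributes only $O(\sqrt c)$ to this overlap. ∎

### 5.3 Proof of Theorem 6

Fix $t_k\in[\Theta/2,\Theta]$. Apply Proposition 5 on $[\Theta/\Lambda,t_k]$ with $\Xi=\Psi$, $\mu=1$, $\sigma=\tau^{1/3}$, and $\varphi$ from Proposition 8. Here $N\lesssim1/\tau$, so the error is $O(\tau^{5/3}T+\tau^2TL^2)=o(\delta)$. The overlap $\langle\varphi,\tilde\Psi\rangle$ therefore changes by $\mathcal M+o(\delta)$.

**Step 1: reduction to the kink.** We discard three parts of $\mathcal M$, using Lemma 4 and Proposition 8(c).

- On $|y|>\sigma$, we have $|U'|\lesssim\sigma^2\tau^2$, with support in $|y|\lesssim1/\tau$. This region contributes $O(\tau^2\sigma^2TL)$.
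- On $|y|\le\sigma$, the term $\bar\varphi\tilde\Psi'$ contributes $O(\tau^{3/2}\sigma TL)$.
- In the remaining term, replacing $\tilde\Psi(s,y)$ by $\tilde\Psi(s,0)$ costs $O(\tau\sigma^2TL)$.

All three are $o(\delta)$. Near the origin, $V''$ is a point mass of size $2g$. Hence
$$\int_{-\sigma}^\sigma U'\bar\varphi'\,dy=-2g\bar\varphi(s,0)+2g\int\chi_\sigma\bar\varphi\,dy=-2g\bar\varphi(s,0)+O(\tau/\sigma),$$
and $\tau/\sigma=o(\tau^{1/2})$. Bernstein's inequality, Proposition 3 and Lemma 4 also give
$$\|\tilde\Psi-\psi\|_{\rm sm}\lesssim\sum_P\min\big((P\delta)^{1/2},1/P\big)\lesssim\delta^{1/3}.$$
Consequently,
$$\mathcal M=-g\tau\int B_1(z)\,\bar\varphi(s,0)\,\psi(s,0)\,ds+o(\delta). \tag{5.3}$$

**Step 2: the resonant integral.** In block variables, $\psi(s,0)=u\,w(t,0)$. Lemma 1 gives $\langle w,K_gw\rangle\le\mathcal E(t)\lesssim1$. The component of $w$ on the levels $n>n_0$ therefore has $L^2$ norm $O(E_{n_0}^{-1/2})$ and bounded $H^1$ norm. It follows that
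$$\psi(s,0)=u\sum_{n\le n_0}\gamma_n(t)\,v_n(0)\,e^{-iE_nt^2/2}+O(E_{n_0}^{-1/4}).$$

Insert this expansion and Proposition 8(d) into (5.3). By Lemma 9, each $\gamma_n$ may be frozen. The factor $B_1(z)e^{2\pi iz}$ has period $\tau$ in $s$ and mean $1/(2\pi i)$. It multiplies $u^{7/4}e^{i(E_0-E_n)t^2/2}$, whose $s$-derivative is bounded, so it may be replaced by its mean. For $n\ne0$, the remaining $s$-integral is $O_n(1)=o(T)$.

Letting $n_0\to\infty$ after $X,\delta\to0$, we obtain
$$|\mathcal M|=\frac{g\,v_0(0)\,\gamma_*}{\sqrt2\,\pi^2\sqrt m}\;\delta\int_{1/\Lambda}^{t_k/\Theta}u^{7/4}\,du+o(\delta)\ \ge\ \big(c_1\Lambda^{-5/2}-o(1)\big)\delta .$$
The constant $c_1>0$ does not depend on $\Lambda\ge4$.

**Step 3: the initial overlap.** Proposition 8(b) gives $\langle\varphi,H\varphi\rangle\lesssim1/\tau$, and Lemma 1 gives $\langle\psi,H\psi\rangle\lesssim1$. By Cauchy–Schwarz for the form of $H$,
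$$|\langle\varphi,\psi\rangle|\lesssim\tau^{1/2}+\tau|\langle H\varphi,\psi\rangle|\lesssim\tau^{1/2}=o(\delta) \tag{5.4}$$
throughout the block.

In the original variables, $\|p\varphi\|\lesssim\Theta^2\tau^{-1/2}=o(\Theta^4)$. So Proposition 3 applies to $\varphi/2$ at time $\Theta/\Lambda$. Together with (5.4), it bounds the overlap at that time:
$$|\langle\varphi,\tilde\Psi\rangle|\le\big(C_1\Lambda^{-7/2}+o(1)\big)\delta ,$$
where $C_1$ does not depend on $\Lambda$. Fix $\Lambda\ge\max(4,\,2C_1/c_1)$. Then, for some $c_2>0$,
$$|\langle\varphi,\tilde\Psi\rangle|\ge c_2\delta\qquad\text{at time }t_k. \tag{5.5}$$

**Step 4: from overlap to function value.** Let $0\le\chi\le1$ be a smooth cutoff that equals 1 on $|y|\le\kappa/\tau$ and vanishes for $|y|\ge2\kappa/\tau$. At time $t_k$,
$$\langle(1-\chi)\varphi,\tilde\Psi\rangle=\langle\varphi,\tilde\Psi\rangle-\langle\varphi,\psi\rangle-\langle\chi\varphi,\tilde\Psi-\psi\rangle+\langle(1-\chi)\varphi,\psi\rangle .$$
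Proposition 8(c) gives $\|\chi\varphi\|\lesssim\sqrt\kappa$. By Proposition 3, the third term is $O(\sqrt\kappa\,\delta)$. By Lemma 1 and Markov's inequality, the fourth is $O(\sqrt{\tau/\kappa})=o(\delta)$.

For a small fixed $\kappa$, (5.4) and (5.5) show that the left side has modulus at least $c_2\delta/2$. Since $\|\varphi\|\le2$, the event $|y|\ge\kappa/\tau$ has probability at least $c_2^2\delta^2/16$. On this event, $f\ge g\kappa X$. As $\delta^2=h^3\Theta^7$, the theorem follows. ∎

### 5.4 Consequences for iteration complexity

Decrease $c_0$ so that Lemma 9(b) applies for all $t_k\le c_0h^{-3/7}$. We first treat the quantity $\mathcal G$ in (1.1).

**Corollary 10.** *For every small $h$, there are $d=O(\log(1/h))$ and a convex $\sqrt d$-Lipschitz function on $\mathbb R^d$, minimized at 0, with the following property. From the standard Gaussian state,*
$$\mathcal G(K)\gtrsim\max\big(t_K^{-2},h^{2/3}\big)\gtrsim K^{-1/2}\qquad\text{for all }K\ge1\text{ with }t_K\le c_0h^{-3/7}.$$

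*Proof.* Let $f_j$ be the function from Theorem 6 for $\Theta_j=2^{1-j}c_0h^{-3/7}$. Here $j\ge1$ ranges over the indices with $\Theta_j\ge C_0h^{-1/3}$. Take $f(x)=|x_0|+\sum_jf_j(x_j)$. The coordinates evolve independently, so Theorem 6 and Lemma 9(b) give
$$\mathbb E[f(X_k)]\gtrsim\max(t_k^{-2},h^2t_k^4)\ge\max(t_K^{-2},h^{2/3})\qquad(k\le K).$$
If $Kh\ge1$, the last maximum is at least $(t_K^{-2})^{1/4}(h^{2/3})^{3/4}\ge(2K)^{-1/2}$. Otherwise it is at least $1/4$. ∎

At the end of this range, (1.1) predicts $O(h^{6/7})$. This is smaller than the lower bound by a factor of order $h^{4/21}$.

**Corollary 11.** *There are absolute constants $c,C>0$ such that, for every $M\ge1$, some $c_M>0$ has the following property. Let $\epsilon$ be small enough in terms of $M$, let $h\le M\epsilon$, and let $1\le K\le c_M\epsilon^{-5/3}$. Then there are $f\in\mathcal F$ and an initial state with $\mathcal E(1)\le C$ such that*
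$$\Pr[f(X_K)-\min f\ge\epsilon]\ge c .$$

*Proof.* Let $\Psi^G$ be the standard Gaussian state and $\delta_0=c_0^{7/2}$. If $\delta(t_K)\le\delta_0$, then $t_K^2\lesssim K^{3/5}$. In this case, Lemma 9(b) proves the claim with $f=|x|$ and initial state $\Psi^G$.

Otherwise, let $1/\nu$ be the first grid time for which $\nu^5\delta(t_K)\le\delta_0$. Put $h'=\nu h$ and $\Theta'=\nu t_K$. Then $h'^{3/2}\Theta'^{7/2}\in[\delta_0/32,\delta_0]$ and $h'$ is small. So $\Theta'>1$, and Theorem 6 gives a function $f^\sharp$ for $(h',\Theta')$.

Set $f(x)=\nu^4f^\sharp(x/\nu)$, which is $\nu^3$-Lipschitz. Choose $\Psi_0$ so that $\Psi(1/\nu)=\nu^{-1/2}\Psi^G(\cdot/\nu)$. In the variables $\nu t$ and $x/\nu$, the remaining iterations are exactly (3.1) for $f^\sharp$ with step $h'$. Hence, with constant probability,
$$f(X_K)\gtrsim\frac{\nu^4}{h'\Theta'^3}=\frac1{ht_K^3}\gtrsim\frac1{K^3h^4}\ge\frac{\epsilon}{c_M^3M^4}. \tag{5.6}$$
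This gives $f(X_K)\ge\epsilon$ when $c_M$ is small.

It remains to bound $\mathcal E(1)$. The operator $Z$ from Lemma 1 is conserved between kicks, and a kick changes $\|Z\Psi\|$ by $O(ht_k\nu^3)$. Going back from time $1/\nu$, we obtain $\|Z\Psi_0\|\lesssim\nu$. Similarly, $\|p\Psi_0\|\lesssim1/\nu$, and hence $\|x\Psi_0\|\lesssim1/\nu$. Therefore $\langle f\rangle\lesssim\nu^2$ and $\|(p+2x)\Psi_0\|\lesssim\nu+h/\nu$. Finally, $h/\nu\le ht_K\le1$ for small $\epsilon$. ∎

The parameters proposed in [3] are $h\asymp\epsilon$ and $K\asymp\epsilon^{-3/2}$. For them, (5.6) gives a gap of $\Omega(\sqrt\epsilon)$ with constant probability. On the same instance, continuous-time QHD has expected gap $O(\epsilon)$.

### 5.5 Discussion and limitation

The hard functions depend on $h$. They refute (1.1) as a worst-case bound, but they do not determine its accuracy for one fixed function such as $|x|$. The simulations in [3] also use a spatial grid, which we do not model.

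With a fixed initial state, our lower bounds cover times up to $c_0h^{-3/7}$. Corollary 11 reaches later times by choosing the initial state. Its states can have large variance, so the constant in Theorem 2 is not uniform over them. We prove no iteration lower bound for $h\gg\epsilon$.

The failure probability in Theorem 6 at $\Theta=c_0h^{-3/7}$ is a small constant. Summing the same function over a constant number of coordinates raises it to $0.99$.

## 6 Conclusion

On one-dimensional convex Lipschitz problems, discrete-time QHD follows its continuous-time rate in probability until a time of order $h^{-3/7}$. In the worst case, a resonance at the kink ends this behavior at that time. Measured in expectation, the rate can fail once $t\gg h^{-1/3}$, which corresponds to $\epsilon^{-2}$ iterations.

Two questions remain open. The first is whether the horizon $h^{-3/7}$ holds in every fixed dimension. The second is whether $O(\epsilon^{-2})$ iterations always suffice in expectation.

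## Appendix A. Analysis of the kicked Schrödinger equation

### A.1 Proof of Lemma 4

First let $v$ be the kicked solution $\Xi$ itself, or the solution with residual $r$. The case $P=1$ is Bernstein's inequality. For $P\ge2$, let $Q$ be the part of $\Delta_P$ with frequencies in $[P/2,2P]$. Negative frequencies are treated symmetrically.

Fix $y_0$. Let $\gamma$ be a real Schwartz function with $\gamma(0)=1$ and Fourier support in $[-\frac14,\frac14]$. Put
$$\gamma_P(y)=P^{1/2}\gamma(P(y-y_0)),\qquad G(y)=\int_{-\infty}^y\gamma_P^2 .$$
Then $G$ is uniformly bounded and $i[\frac12p^2,G]=\gamma_P\,p\,\gamma_P$. The function $\gamma_PQv$ has frequencies in $[P/4,3P]$. By Bernstein's inequality,
$$\langle\gamma_PQv,\,p\,\gamma_PQv\rangle\ge\tfrac P4\|\gamma_PQv\|^2\gtrsim P\,|Qv(y_0)|^2 .$$

The convolution kernel of $Q$ gives $\|[Q,V]\|\lesssim1/P$ and $\|[Q,e^{-i\lambda V}]\|\lesssim|\lambda|/P$. The kicks on the block have total strength $O(T)$, and $\int\|Qr\|\,ds\lesssim T/P$. Both $V$ and the kicks commute with $G$. Integrating the change of $\langle Qv,GQv\rangle$ therefore gives
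$$P\int|Qv(s,y_0)|^2ds\lesssim n_P^2+n_PT/P,\qquad n_P:=\sup_s\|Qv\|\lesssim\min(1,\mu^2T/P).$$
Thus $\|\Delta_Pv\|_{\rm sm}\lesssim(\mu/P)\min(1,\mu^2T/P)^{1/2}$. Minkowski's inequality gives $\|\Delta_Pv'\|_{\rm sm}\lesssim P\|\Delta_Pv\|_{\rm sm}$. Summing over $P$ proves the three bounds.

They pass from $\Xi$ to $\tilde\Xi=e^{i\beta V}\Xi$. Indeed, $|\tilde\Xi'|\le|\Xi'|+C\tau|\Xi|$, and the same kernel bound gives $\|[\Delta_P,e^{i\beta V}]\Xi\|_{\rm sm}\lesssim(\tau/P)\|\Xi\|_{\rm sm}$. ∎

### A.2 Proof of Proposition 5

**Bilinear bounds.** Let $j=\bar\varphi\tilde\Xi'-\bar\varphi'\tilde\Xi$. Lemma 4 applies to $\tilde\Xi$, and to $\varphi$ with $\mu=1$. For dyadic $R$, we claim that
$$\sup_y\int|\Delta_R(\bar\varphi\tilde\Xi)|\,ds\lesssim\mu T/R,\qquad\sup_y\int|\Delta_Rj|\,ds\lesssim\mu T. \tag{A.1}$$
For the first bound, one of the two factors must have frequency $\gtrsim R$. For the second, decompose the differentiated factor by its frequency $P$. There are $O(1)$ terms with $P\asymp R$, and each contributes $O(\mu T)$. In every other term, the undifferentiated factor has frequency $\asymp\max(P,R)$, so the term contributes $O(\mu T/\max(P,R))$. These contributions sum to $O(\mu T)$.

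Now $U'=V''*k_\sigma$, where $k_\sigma$ is the Heaviside function minus its mollification. This kernel is odd, has bounded variation, and is supported in $[-\sigma,\sigma]$. The part of $U'$ at frequency $R$ therefore has $L^1$ norm $O(\min(\sigma^2R,1/R))$. The corresponding part of $V_\sigma''''$ has $L^1$ norm $O(R^2(1+\sigma R)^{-2})$. Summing against (A.1) gives
$$|\mathcal M|\lesssim\mu\tau\sigma T,\qquad\int|\langle\varphi,V_\sigma''''\tilde\Xi\rangle|\,ds\lesssim\mu T/\sigma. \tag{A.2}$$

**The defect identity.** By (3.3),
$$\partial_s\langle\varphi,\tilde\Xi\rangle=i\alpha\beta\langle\varphi,D_V\tilde\Xi\rangle+O(\tau^2+\|r\|),\qquad\langle\varphi,D_V\tilde\Xi\rangle=-\tfrac i2\int V'j\,dy=O(\mu^2T).$$
Replacing $\alpha\beta$ by $-\tau B_1(z)$ costs $O(\mu^2\tau^2T)$ after integration. Split $D_V=D_U+D$, where $D=D_{V_\sigma}$. The part containing $D_U$ is $\mathcal M$.

For the part containing $D$, integrate by parts using $\tau B_1(z)=\partial_s(\frac12\tau^2B_2(z))$. The boundary terms are $O(\mu^2\tau^2T)$. What remains is $O(\tau^2)$ times the integral of the modulus of
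$$\begin{aligned}\partial_s\langle\varphi,D\tilde\Xi\rangle={}&\alpha\langle\varphi',V_\sigma''\tilde\Xi'\rangle-\tfrac\alpha4\langle\varphi,V_\sigma''''\tilde\Xi\rangle-u^3\langle\varphi,V'V_\sigma'\tilde\Xi\rangle\\&-\tfrac i2\alpha\beta^2\langle D\varphi,V'^2\tilde\Xi\rangle+i\langle r,D\tilde\Xi\rangle+i\alpha\beta\langle D\varphi,D_V\tilde\Xi\rangle .\end{aligned}$$
By Lemma 4 and (A.2), the first four terms have integrals $O(\mu TL^2)$, $O(\mu T/\sigma)$, $O(T)$ and $O(T)$. The fifth term is $O((\mu^2T+1/\sigma)\|r\|)$. All of these fit within the stated error.

For the last term, we may leave the derivative on $\tilde\Xi$ or move it across. For $v\in H^1$, this gives
$$|\langle v,D_V\tilde\Xi\rangle|\lesssim\min(\mu^2T\|v\|,\|v'\|)+\int|v||\tilde\Xi|\,V''(dy).$$
Apply this to the two summands of $D\varphi=-i(V_\sigma'\varphi'+\frac12V_\sigma''\varphi)$. We have $\|V_\sigma''\|_\infty\lesssim\tau^{-1/2}$ and $\|V_\sigma'''\|_\infty\lesssim\tau^{-1}$, so both minima are $O(N+1/\tau)$. By Lemma 4, the measure terms integrate to $O(\mu T(L+1/\sigma))$. The total prefactor is $O(\tau^3)$. The last term therefore contributes $O(\tau^3TN+\mu\tau^2TL)$. ∎

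## Appendix B. Construction of the resonant state

We prove Proposition 8. Put $\ell=2\pi m/\tau$ and $\xi=y/\ell$. On the half-line $\xi\ge0$, the equation $i\partial_s\varphi=H\varphi$, multiplied by $\tau/2\pi$, becomes
$$i\hbar\eta\,\partial_u\varphi=\big[-\tfrac12\alpha\hbar^2\partial_\xi^2+u^3F(\xi)\big]\varphi,\qquad\hbar=\frac1m\Big(\frac\tau{2\pi}\Big)^{3/2},\quad\eta=\frac\tau{2\pi T\hbar}. \tag{B.1}$$
Here $\eta\asymp X\tau^{1/2}$, so $\eta^6=O(\hbar^2)$. We construct a solution with residual $O(\hbar^2)$ and with $\partial_\xi\varphi(u,0)=0$.

Define
$$\Omega(u)=1+\frac{E_0\tau u}{2\pi},\qquad q_0(u)=\sqrt{2\Omega/\alpha},\qquad e(u,q)=\frac{\Omega-\alpha q^2/2}{u^3}.$$
In Steps 1 and 2, all bounds hold with any fixed number of derivatives on the compact set $1/\Lambda\le u\le1$, $|q|\le2q_0$. In this sense, $\alpha=u^{-3}+o(1)$ and $\Omega=1+o(1)$.

**Step 1: the potential and the phase.** For any $W$,
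$$\int_{-q_0}^{q_0}W(e)\,dq=(u^3/\alpha)^{1/2}\,\mathcal AW(\Omega/u^3). \tag{B.2}$$
For $W=W_0$, this equals $\pi/\sqrt2+o(1)$ by Lemma 7.

We can change (B.2) by any prescribed smooth function of $u$. Indeed, $u\mapsto\Omega/u^3$ is a diffeomorphism onto an interval close to $[1,\Lambda^3]$. Extend the required change of $\mathcal AW$ smoothly from this interval so that it vanishes below $1/2$, using a fixed linear extension operator. Invert $\mathcal A$, and cut the result off between $2\Lambda^3$ and $3\Lambda^3$. The cutoff does not affect (B.2). The resulting change of $W$ is supported in $[1/2,3\Lambda^3]$. It depends linearly on the prescribed function, with uniform bounds in $C^\infty$.

Choose $\Sigma\in\hbar(\pi/2+2\pi\mathbb Z)$ with $\Sigma=\pi/\sqrt2+O(\hbar)$. Set $\Gamma_0=0$. Given $\Gamma_n$, modify $W_0$ by the procedure above to obtain $W_{n+1}$ such that
$$S_{n+1}(u,q):=\int_{-q_0}^q\big(W_{n+1}(e)+\Gamma_n\big)\,dq'\qquad\text{satisfies}\qquad S_{n+1}(u,q_0)=\Sigma .$$
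Then put
$$\Gamma_{n+1}=W_{n+1}\big(e+\eta u^{-3}\partial_uS_{n+1}\big)-W_{n+1}(e).$$
This expression carries a factor $\eta$. By induction, $\Gamma_{n+1}-\Gamma_n=O(\eta^{n+1})$ and $W_n-W_0=o(1)$. Only six iterations are used, so the loss of derivatives is harmless.

Suppose that $\Gamma_n$ vanishes at $\pm q_0$. Then so does $\partial_qS_{n+1}$. Since $S_{n+1}(u,\pm q_0(u))$ is constant, $\partial_uS_{n+1}$ vanishes there too, and hence so does $\Gamma_{n+1}$.

Take $W=W_6$ and $S=S_6$. With subscripts $u$ and $q$ denoting derivatives, we have shown that
$$\Omega+\eta S_u=\tfrac12\alpha q^2+u^3F(S_q)+O(\eta^6), \tag{B.3}$$
$$S_q(u,\pm q_0)=0,\qquad S(u,-q_0)=0,\qquad S(u,q_0)=\Sigma .$$
Also $S_q=W(e)+O(\eta)$. Thus $\pm q_0$ are the only zeros of $S_q$, they are simple, and $S_q<0$ for $|q|>q_0$.

**Step 2: the amplitude.** Let $J=u^3F'(S_q)>0$. Starting from $\varrho_0=0$, define
$$J\varrho_{n+1}=k_{n+1}(u)+\eta\int_{-q_0}^q\partial_u\varrho_n\,dq',$$
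where $k_{n+1}$ is chosen so that $\int_{-q_0}^{q_0}\varrho_{n+1}\,dq=1$. Then $\varrho_{n+1}-\varrho_n=O(\eta^n)$. Hence $\varrho=\varrho_6$ is positive and satisfies
$$\eta\varrho_u=(J\varrho)_q+O(\eta^6). \tag{B.4}$$

Integrate (B.4) over $[-q_0,q_0]$ and use the normalization. Up to $O(\eta^6)$, the quantity $(J\pm\eta q_0')\varrho$ takes the same value at the two endpoints $\pm q_0$. Next, differentiate (B.3) in $q$ and use $S_{uq}=\mp q_0'S_{qq}$ at the endpoints. This gives
$$(J\pm\eta q_0')S_{qq}=\mp\alpha q_0+O(\eta^6)\qquad\text{at }\pm q_0 .$$
So $\varrho/|S_{qq}|$ also has equal endpoint values, up to $O(\eta^6)$.

In the limit $X,\delta\to0$, we have $J\varrho\to1/(\mathcal AW_*)'=\sqrt2/\pi$ and $\alpha q_0\to\sqrt2\,u^{-3/2}$. Therefore
$$\frac{\varrho}{|S_{qq}|}(u,\pm q_0)=\frac{u^{3/2}}\pi+o(1). \tag{B.5}$$

**Step 3: the boundary condition.** Let $A=\sqrt\varrho\;\chi(q/q_0)$, where $\chi$ is a fixed cutoff equal to 1 near $[-1,1]$. Choose its support narrow enough that $\int A^2dq\le3/2$. Define
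$$\Phi(u,\xi)=\frac{e^{i\pi/4-2\pi iz-iE_0t^2/2}}{\sqrt{2\pi\hbar}}\int e^{i(q\xi-S)/\hbar}A\,\big(1+\kappa(u)q\big)\,dq ,$$
where $\kappa$ is still to be chosen.

At $\xi=0$, the stationary points are $\pm q_0$. Their stationary-phase factors are $e^{-i\Sigma/\hbar+i\pi/4}$ and $e^{-i\pi/4}$, which agree by the choice of $\Sigma$. Their amplitudes agree up to $O(\eta^6)$ by Step 2. Hence the integrals
$$I_n(u)=(2\pi\hbar)^{-1/2}\int e^{-iS/\hbar}q^nA\,dq$$
satisfy $I_1=O(\hbar)$ and $|I_2|\asymp1$. The critical values of $S$ do not depend on $u$, so also $I_1'=O(\hbar)$ and $I_2'=O(1)$.

Take $\kappa=-I_1/I_2$. Then $\kappa$ and $\kappa'$ are $O(\hbar)$, and $\partial_\xi\Phi(u,0)=0$ exactly.

**Step 4: the residual.** In the $q$ representation, $\xi$ acts as $i\hbar\partial_q$. All derivatives of $F$ of positive order are uniformly bounded. For a smooth compactly supported amplitude $A$, the standard semiclassical expansion [12] gives
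$$F(i\hbar\partial_q)\big(e^{-iS/\hbar}A\big)=e^{-iS/\hbar}\Big[F(S_q)A+i\hbar\big(F'(S_q)A_q+\tfrac12F''(S_q)S_{qq}A\big)\Big]+O(\hbar^2).$$
The remainder is bounded in $L^2$, also after multiplication by $q$.

The operator $i\hbar\eta\partial_u$ multiplies the prefactor of $\Phi$ by $\Omega$. In (B.1), the terms of order 1 cancel by (B.3), and those of order $\hbar$ cancel by (B.4). The factor $1+\kappa q$ adds $O(\hbar^2)$. Derivatives of the cutoff are supported where $S_q\le-c$, so by non-stationary phase they contribute $O(\hbar^\infty)$ on $\xi\ge0$. The residual of $\Phi$ in (B.1) is therefore $O(\hbar^2)$ in $L^2(0,\infty)$. The same holds for its $\hbar\partial_\xi$ derivative.

**Step 5: conclusion.** Set $\varphi(s,y)=\ell^{-1/2}\Phi(u,|y|/\ell)$. By the boundary condition, this even extension lies in $H^3$.

We have $\hbar\ell\asymp\tau^{1/2}$ and $\hbar^2/\tau\asymp\tau^2$, so Plancherel's theorem and Step 4 give (a). Part (b) follows from (B.1) and $i\hbar\eta\partial_u\Phi=\Omega\Phi+O_{L^2}(\eta)$.

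For $0\le\xi\le c$, there are two nondegenerate stationary points, both close to $\pm q_0$ and hence away from zero. Stationary phase gives $|\Phi|+|\hbar\partial_\xi\Phi|\lesssim1$. One further integration by parts in $\xi$ gives $|\int_0^\xi\Phi|\lesssim\hbar$. Rescaling proves (c).

Finally, (B.5) gives
$$\Phi(u,0)=\big(2\pi^{-1/2}u^{3/4}+o(1)\big)\,e^{-2\pi iz-iE_0t^2/2},$$
which proves (d). ∎
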